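# Convergence of Candid Incremental Principal Component Analysis from Every Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Weng argued that the estimates $v_i(n)$ of the complementary candid incremental PCA algorithm tend to $\pm\lambda_ie_i$ with probability 1, dismissing some initial vectors as unlikely. We determine when no start has to be dismissed. For the first component, we find the exact set of failing starts under finite second moments. For $k$ components, we prove that convergence holds from every start if and only if the data are not confined to two proper orthogonal subspaces. For $k=2$ this uses a moment of order above two. For $k\ge3$ it uses all moments, and the condition that no nonzero sample lies exactly in the span of the first $k-1$ eigenvectors. The data may be discrete, and the noise may vanish in the unstable directions of the wrong equilibria.

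## 1 Introduction

Principal component analysis (PCA) summarizes $d$-dimensional data by the leading eigenvectors of their covariance matrix. When $d$ is large, forming that matrix is costly, and one prefers to update a few vectors after each sample. The complementary candid incremental PCA algorithm (CCIPCA, later called candid covariance-free) [1][2] does this for $k$ vectors, with $O(kd)$ operations per sample and no learning rate to tune.

The convergence theorem for CCIPCA is due to Zhang and Weng [1], to whom the survey [3] refers for the proof. Their argument needs the iterates to lie in a compact part of the domain of attraction of the desired limit. They support this only by noting that the initial vector is unlikely to be orthogonal to the leading eigenvector. Two kinds of failure remain possible. The iterates may approach a wrong eigenvector at a later time. After deflation, an estimate may also tend to zero, where the mean field is singular.

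Later work does not decide what happens from a given start. The finite-sample theory of Oja's algorithm [4][5][6] concerns prescribed step sizes and random starts. The theorems on avoidance of traps of Pemantle [7], Brandière and Duflo [8], and Raimond and Tarrès [9] require noise in an unstable direction and a field that is smooth at the trap. Both requirements can fail here. Qiu et al. [10] dispense with the noise condition by a pathwise stable manifold argument, which draws on randomness in the initial point.

We give a necessary and sufficient condition for convergence from every start. It is an irreducibility condition, of the kind familiar from random matrix products [14]. We use the differential equation method [11][12], a pathwise Lyapunov–Perron construction as in [10], and the description of invariant sets by Lie derivatives from analytic control theory [13]. Section 2 states the results. Section 3 shows that a trap for the recursion constrains a whole family of differential equations. Sections 4 and 5 treat the first and the later components.

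## 2 The Algorithm

Let $u(1),u(2),\dots$ be independent copies of a random vector $u\in\mathbb R^d$ with support $S$. Throughout, we assume:

1. $E\{\|u\|^2\}<\infty$.
2. $A=E\{uu^T\}$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$, with unit eigenvectors $e_1,\dots,e_d$.

Both assumptions are used in [1], whose Lemma 3.2 also treats the samples as bounded. With $x_j=v_j/\|v_j\|$ and $u_1(n)=u(n)$, the algorithm is

$$v_j(n)=\frac{n-1}{n}v_j(n-1)+\frac1n u_j(n)u_j^T(n)x_j(n-1),\tag{1}$$

$$u_{j+1}(n)=\big(I-x_j(n)x_j^T(n)\big)u_j(n).\tag{2}$$

A *start* consists of a time $n_0\ge1$ and arbitrary nonzero vectors $v_1(n_0),\dots,v_k(n_0)$. (Taking $n_0=0$ would give $v_2(1)=0$.) By conditioning, the results also cover starts computed from the first $n_0$ samples.

Let $\Pi_j=(I-x_{j-1}x_{j-1}^T)\cdots(I-x_1x_1^T)$, so that $u_j(n)=\Pi_j(n)u(n)$. Let $Q_j$ be the orthogonal projector onto $\mathrm{span}\{e_j,\dots,e_d\}$. Put $w_j(n)=nv_j(n)$, $r_j=\|w_j\|$ and $s_j(n)=u_j^T(n)x_j(n-1)$. Then

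$$w_j(n)=w_j(n-1)+s_j(n)u_j(n),\qquad r_j(n)\ge r_j(n-1)+s_j(n)^2.\tag{3}$$

Thus the recursion is always defined, and $(w_1,\dots,w_k)$ is a time-homogeneous Markov chain.

A subspace $L$ *splits* the data if $S\subset L\cup L^\perp$. Equivalently, $L$ is invariant under $uu^T$ for all $u\in S$. The data are *irreducible* if only $\{0\}$ and $\mathbb R^d$ split them. For a finite data set, this says that the graph joining non-orthogonal nonzero points is connected. Let $L_1$ be the smallest splitting subspace containing $e_1$.

**Theorem 2.1** *For every start, $P\{v_1(n)\to\pm\lambda_1e_1\}$ equals $0$ if $v_1(n_0)\perp L_1$, and equals $1$ otherwise.*

**Theorem 2.2** *Let $2\le k\le d$, and assume one of the following:*

*(a) $k=2$ and $E\{\|u\|^q\}<\infty$ for some $q>2$;*

*(b) all moments of $\|u\|$ are finite and $P\{u\ne0,\ Q_ku=0\}=0$.*

*Then the following are equivalent:*

*(i) from every start, $v_i(n)\to\pm\lambda_ie_i$ for all $i\le k$ with probability 1;*

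*(ii) the data are irreducible.*

For example, let $u$ be uniform on the eight points $(\pm3,0,\pm1)$ and $(0,\pm2,\pm1)$, so that $A=\mathrm{diag}(9/2,2,1)$. At the wrong equilibrium $v_1=2e_2$, no sample moves $v_1$ in the unstable direction $e_1$, so the excitation condition of [7][8][9] fails. Theorem 2.2 nevertheless applies with $k=3$.

## 3 Relation to a Family of Differential Equations

For $z=(v_1,\dots,v_i)$ and a symmetric matrix $B$, define the vector field

$$X_B(z)_j=\Pi_jB\Pi_j^Tx_j-v_j,\qquad j\le i.$$

It is affine in $B$, and we write $Y_D=X_{A+D}-X_A$. Reading $\|v\|$ as $(v^Tv)^{1/2}$, we extend it holomorphically to $\Omega=\{z:\mathrm{Re}\,v_j^Tv_j>0\text{ for all }j\}$.

Eqs. (1) and (2) have the form $z(n)=F_{n,u(n)}(z(n-1))$. On each compact subset of $\Omega$, when $(1+\|u\|^2)/n$ is small, $F_{n,u}$ is holomorphic and

$$F_{n,u}(z)=z+\frac1nX_{uu^T}(z)+O\Big(\frac{(1+\|u\|^2)^2}{n^2}\Big).\tag{4}$$

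Except for Lemma 3.2, this section uses only Eq. (4) and the fact that $X_B$ is holomorphic and affine in $B$. Let $\phi_t$ be the flow of $X_A$, and put

$$\Psi_{n,m}=F_{m,u(m)}\circ\dots\circ F_{n+1,u(n+1)},\qquad \Sigma_m=\sum_{t\le m}\big(u(t)u^T(t)-A\big),\qquad \varepsilon_n=\frac1n+\sup_{m\ge n}\frac{\|\Sigma_m\|}m.$$

The strong law gives $\varepsilon_n\to0$ with probability 1. The next lemma is deterministic and holds for any sequence $u(t)$ and any symmetric $A$.

**Lemma 3.1** *Let $K$ be a compact set from which the flow exists in $\Omega$ up to time $T$. If $\varepsilon_n$ is small and $n\le m\le e^Tn$, then $\Psi_{n,m}$ is holomorphic near $K$, and $\sup_K\|\Psi_{n,m}-\phi_{\log(m/n)}\|\le C\varepsilon_n$.*

Proof. For $n\le t\le m$ we have $\|\Sigma_t\|\le Cn\varepsilon_n$. Hence the numbers $(1+\|u(t)\|^2)/t$, $n<t\le m$, are $O(\varepsilon_n)$ and have bounded sum.

Stop the iterates when they leave a fixed compact neighborhood of the solutions from $K$. Until then, their total variation is bounded, and the remainders in Eq. (4) add up to $O(\varepsilon_n)$. Summation by parts shows that the partial sums of $t^{-1}Y_{\Sigma_t-\Sigma_{t-1}}(z(t-1))$ are $O(\varepsilon_n)$. The iterates thus follow Euler's scheme for $X_A$ with cumulative error $O(\varepsilon_n)$. Gronwall's inequality gives the bound and shows that they are never stopped. ◁

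**Lemma 3.2** *If $\varepsilon_n\to0$ and $v_j(n)\to\pm\lambda_je_j$ for all $j<i$, then $v_i(n)$ tends to $0$ or to $\pm\lambda_le_l$ for some $l\ge i$.*

Proof. Since $\Pi_i(n)\to Q_i$, the averages of $u_i(n)u_i^T(n)$ tend to $A_i=Q_iAQ_i$. Lemma 3.1 therefore applies to the single vector $v=v_i$, with the equation $\dot v=A_iv/\|v\|-v$. For $x=v/\|v\|$ and $R=x^TA_ix$, this equation gives

$$\frac{d}{dt}\|v\|=R-\|v\|,\qquad \dot R=\frac{2\|A_ix-Rx\|^2}{\|v\|}.\tag{5}$$

The sequence $v(n)$ is bounded and its steps tend to zero. By Lemma 3.1, its set of nonzero limit points is forward invariant.

Suppose that $\rho=\limsup\|v(n)\|>0$. Take $m_j$ with $\|v(m_j)\|\to\rho$, and let $n_j=\lceil e^{-T}m_j\rceil$. By Eq. (3), $\|v(m_j)\|\le\|v(n_j)\|+T\,\mathrm{tr}A+o(1)$. For small $T>0$, the $v(n_j)$ thus have a limit point $q\ne0$, and $\|q\|\le\rho=\|\phi_T(q)\|$. By Eq. (5), the supremum $\lambda$ of $R$ over the nonzero limit points is positive.

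Let $c\in(0,\lambda)$ not be an eigenvalue. For small $\delta$, the set $K=\{\delta\le\|v\|\le1/\delta,\ R\ge c\}$ has a limit point in its interior, and $\phi_t(K)\subset\mathrm{int}\,K$ for $t>0$. Take a large $n$ with $v(n)\in K$. Lemma 3.1 gives $v(2^jn)\in K$ for all $j$, and then shows that every limit point lies in $K$.

Hence $0$ is not a limit point, and $R=\lambda$ at all limit points. By invariance and Eq. (5), they are eigenvectors, so $\lambda=\lambda_l$ for some $l\ge i$. Finally, Lemma 3.1 gives

$$\|v(m)\|-\lambda=\tfrac12\big(\|v(\lceil m/2\rceil)\|-\lambda\big)+o(1).$$

So $\|v(m)\|\to\lambda$, and the sign settles because the steps vanish. ◁

Now let $p$ be a real hyperbolic zero of $X_A$. Use stable and unstable coordinates $(z^s,z^u)$ centered at $p$ for $M=D\phi_{\log2}(p)$. Choose a norm $\max(|z^s|,|z^u|)$ in which $\|M_s\|,\|M_u^{-1}\|\le1-4a$ for some $a>0$. Let $U$ be the open complex ball of a small radius $\rho$.

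**Lemma 3.3** *Let $f=(f_0,f_1,\dots)$ be holomorphic maps on $2U$ for which $\delta(f)=\sup_j\sup_{2U}|f_j-\phi_{\log2}|$ is small. There is a holomorphic function $\Phi_f(z)=z^u-g_f(z^s)$ on $U$ that vanishes exactly at the points whose orbit $z_{j+1}=f_j(z_j)$ stays in $\bar U$. As $\delta(f)\to0$, it tends uniformly to the function $\Phi$ belonging to $f_j\equiv\phi_{\log2}$.*

Proof. Write $f_j=M+h_j$. For small $\rho$ and $\delta(f)$, Cauchy's estimate shows that $h_j$ is $a$-Lipschitz on $\bar U$, and $|h_j(0)|\le a\rho$. The orbits in $\bar U$ with given $z_0^s$ are the fixed points of

$$z^s_{j+1}=M_sz_j^s+h_j^s(z_j),\qquad z_j^u=M_u^{-1}\big(z^u_{j+1}-h_j^u(z_j)\big).$$

The right sides define a self-map of the sequences in $\bar U$, which contracts the supremum distance by the factor $1-3a$. Its fixed point is a uniform limit of holomorphic functions of $z_0^s$. It lies within $O(\delta(f))$ of the fixed point for $\phi_{\log2}$. ◁

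The real zeros of $\Phi$ form the local stable manifold $W$ of $p$. Let $\mathcal A$ be the affine hull of $\{uu^T:u\in S\}$. It contains $A$.

**Theorem 3.1** *Suppose that $P\{z(n)\to p\}>0$. Then there is a relatively closed set $N\subset W$, containing $p$, with the following property. For every $B\in\mathcal A$, a solution of $\dot z=X_B(z)$ that starts in $N$ stays in $N$ as long as it stays in $U$.*

Proof. *Resampling.* Fix $m\ge1$ and $t_1,\dots,t_m>0$, and let $n_j=\lfloor ne^{t_1+\dots+t_{j-1}}\rfloor$ for $1\le j\le m+1$. Take fresh independent samples $\tilde u_1,\dots,\tilde u_m$. For $J\subset\{1,\dots,m\}$, let $z^J$ be the trajectory obtained by replacing $u(n_j)$ with $\tilde u_j$ for $j\in J$.

Each $z^J$ has the law of $z$ and uses the same samples before time $n$. Approximating $\mathcal E=\{z(t)\to p\}$ by events that depend on finitely many samples, we obtain

$$P\big\{\mathcal E,\text{ and }z^J(t)\notin U\text{ for some }J\text{ and some }t\ge n\big\}\to0.\tag{6}$$

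Let $\Phi_n$ be the function of Lemma 3.3 for the maps $f_j=\Psi_{2^jn_{m+1},\,2^{j+1}n_{m+1}}$. These maps are common to all $z^J$. By Lemma 3.1, with probability 1, $\Phi_n$ is defined for large $n$ and tends to $\Phi$. By Eq. (6), on $\mathcal E$ and outside an event of probability $o(1)$,

$$\Phi_n\big(z^J(n_{m+1})\big)=0\quad\text{for all }J.\tag{7}$$

*Taking differences.* Put $D_j=\tilde u_j\tilde u_j^T-u(n_j)u^T(n_j)$. For complex $\zeta_j$, replace step $n_j$ of the recursion by

$$F_{n_j,u(n_j)}+\zeta_jn_j\big(F_{n_j,\tilde u_j}-F_{n_j,u(n_j)}\big).$$

Let $H_n(\zeta)$ be the value of $\Phi_n$ at the resulting state at time $n_{m+1}$. Eq. (7) says that $H_n$ vanishes at the corners of the box $\prod_j[0,1/n_j]$. Hence $\partial_1\cdots\partial_mH_n$ has average zero over the box.

Suppose that the $2m$ samples $u(n_j),\tilde u_j$ obey a fixed bound. The modified step is then $\mathrm{id}+\zeta_jY_{D_j}+O(1/n)$. On $\mathcal E$, Lemma 3.1 shows that, uniformly on a fixed polydisc about $0$,

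$$H_n(\zeta)=\Phi\circ\phi_{t_m}\circ(\mathrm{id}+\zeta_mY_{D_m})\circ\dots\circ\phi_{t_1}\circ(\mathrm{id}+\zeta_1Y_{D_1})(p)+o(1).$$

Let $\Lambda(D_1,\dots,D_m)$ be the derivative $\partial_1\cdots\partial_m$ at $0$ of the main term. It is a nonrandom multilinear map. By Cauchy's estimates, its value is $o(1)$. Since the bound on the samples is arbitrary, $1_{\mathcal E}\Lambda(D_1,\dots,D_m)\to0$ in probability.

The law of $(D_1,\dots,D_m)$ does not depend on $n$. This tuple is independent of the samples before time $n$, and hence asymptotically independent of $\mathcal E$. Since $P\{\mathcal E\}>0$, it follows that $\Lambda(D_1,\dots,D_m)=0$ with probability 1. By continuity and multilinearity, $\Lambda$ vanishes on $(\mathcal A-A)^m$.

*The invariant set.* View vector fields as differential operators. Differentiating $\Lambda=0$ in $t_1,\dots,t_m$ at zero gives

$$\big(Y_{D_1}X_A^{a_1}\cdots Y_{D_m}X_A^{a_m}\Phi\big)(p)=0$$

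for all $a_j\ge0$ and $D_j\in\mathcal A-A$. A product that begins with $X_A$ also vanishes at $p$, because $X_A(p)=0$.

Let $N$ be the set of real common zeros in $U$ of the functions $X_{B_1}\cdots X_{B_m}\Phi$, with $m\ge0$ and $B_j\in\mathcal A$. We have shown that $p\in N$. Along a solution of $\dot z=X_B(z)$ from a point of $N$, each of these functions is analytic in time, and all its derivatives vanish at time zero. It therefore remains zero. ◁

Note: Theorem 3.1 needs Eq. (4) only in local coordinates near $p$.

## 4 Prove $v_1(n)\to\pm\lambda_1e_1$ When $v_1(n_0)\not\perp L_1$

### 4.1 $v_1(n)\not\to0$

By Eq. (3), $r_1(n)\ge\sum_{n_0<t\le n}\min\{1,s_1(t)^2\}$. Each term has conditional mean at least $\min_{\|x\|=1}E\{\min(1,(u^Tx)^2)\}>0$. The strong law for bounded martingale differences gives $\liminf r_1(n)/n>0$. By Lemma 3.2, with probability 1, $v_1(n)\to\pm\lambda_le_l$ for some $l$.

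### 4.2 The part of $v_1(n)$ in $L_1$ aligns with $e_1$

Let $\bar w(n)$ be the projection of $w_1(n)$ onto $L_1$. Since $L_1$ splits the data,

$$\bar w(n)=\Big(I+\frac{u(n)u^T(n)}{r_1(n-1)}\Big)\bar w(n-1).\tag{8}$$

Suppose that $\bar w(n_0)\ne0$, and let $y=\bar w/\|\bar w\|$. Extend the update of $y$ off the unit sphere of $L_1$ by homogeneity. The pair $(v_1,y)$ then satisfies Eq. (4), and on the sphere the $y$-component of the field is

$$\frac{By-(y^TBy)y}{\|v_1\|},\qquad B\in\mathcal A.$$

Thus $y$ moves along the normalized curve $e^{tB}y$, up to a change of time. The argument of Lemma 3.2, applied to the sets $\{y^TAy\ge c\}$, shows that $y(n)\to\pm e_h$ for some $e_h\in L_1$.

Suppose that a limit $p=(\pm\lambda_le_l,\pm e_h)$ with $h>1$ has positive probability. In an analytic chart of the sphere, the Jacobian at $p$ is block triangular. Its eigenvalues are $-1$, the numbers $\lambda_j/\lambda_l-1$ with $j\ne l$, and numbers $(\lambda_j-\lambda_h)/\lambda_l$ with $j\ne h$. So $p$ is hyperbolic. Its local stable manifold lies in $\{e_1^Ty=0\}$, since otherwise $e_1^Ty/e_h^Ty$ grows exponentially.

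Theorem 3.1 now gives $e_1^Te^{t_mB_m}\cdots e^{t_1B_1}e_h=0$ for all $B_j\in\mathcal A$ and all small $t_j>0$. Differentiating, we find that $e_h$ is orthogonal to all vectors $B_1\cdots B_me_1$. These span $L_1$, which is a contradiction. Hence $y(n)\to\pm e_1$ with probability 1.

### 4.3 Summary

If $v_1(n_0)\perp L_1$, Eq. (8) keeps $v_1(n)$ orthogonal to $e_1$ forever. Otherwise, Eq. (8) gives

$$\log\frac{\|\bar w(n)\|}{\|\bar w(n_0)\|}\ge\sum_{n_0<t\le n}\log\Big(1+\frac{(u^T(t)y(t-1))^2}{r_1(t-1)}\Big)=\Big(\frac{\lambda_1}{\lambda_l}+o(1)\Big)\log n.$$

Here we used that the averages of $(u^T(t)y(t-1))^2$ tend to $\lambda_1$, and that $r_1(t)\sim\lambda_lt$. Since $\|\bar w(n)\|=O(n)$, we have $l=1$. This proves Theorem 2.1.

## 5 Prove $v_i(n)\to\pm\lambda_ie_i$ from Every Start by Induction

In Sections 5.1–5.4 the data are irreducible and $i\ge2$.

### 5.1 $v_i(n)\not\to\pm\lambda_le_l$ for $l>i$

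The noise may be degenerate at a wrong equilibrium of $X_A$. Theorem 3.1 lets us pass to a nearby matrix $B$ for which it is not.

**Lemma 5.1** *There are $a\in S$ and matrices $B\in\mathcal A$ arbitrarily close to $A$ such that no eigenvector of $B$ is orthogonal to $a$.*

Proof. By irreducibility, we can choose a basis $a_1,\dots,a_d$ from $S$ such that $a_j\not\perp V_{j-1}$ for $j\ge2$, where $V_j=\mathrm{span}\{a_1,\dots,a_j\}$. Put $a=a_1$ and $B_1=aa^T$. We construct $B_j=B_{j-1}+ta_ja_j^T$, positive definite on $V_j$, with no eigenvector in $V_j$ orthogonal to $a$.

For small $t>0$, all but one of these eigenvectors are close to those of $B_{j-1}$ in $V_{j-1}$. The remaining one has a small eigenvalue $\nu>0$ and is parallel to $(\nu I-B_{j-1})^{-1}a_j$. The rational function $a^T(\nu I-B_{j-1})^{-1}a_j$ of $\nu$ has a pole, since $a_j\not\perp V_{j-1}$. So it is nonzero for small $\nu>0$, and the construction continues.

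It follows that the polynomial $\det(a,Ba,\dots,B^{d-1}a)$ is not identically zero on the linear span of $\mathcal A$. It is therefore nonzero on a dense subset. Every element of that span near $A$ is a positive multiple of an element of $\mathcal A$ near $A$. ◁

**Lemma 5.2** *Let $p=(\pm\lambda_1e_1,\dots,\pm\lambda_{i-1}e_{i-1},\pm\lambda_le_l)$ with $l>i$. Then $P\{z(n)\to p\}=0$.*

Proof. For $B$ near $A$, let $p(B)$ be the zero of $X_B$ formed in the same way from the eigenpairs $\lambda_j(B),e_j(B)$. Let $J_B$ be the Jacobian there. In the next two paragraphs, all eigenpairs are those of $B$.

The matrix $J_B$ is block lower triangular. Its $j$-th diagonal block is $\lambda_m^{-1}Q_jBQ_j(I-e_me_m^T)-I$, where $m=j$ for $j<i$ and $m=l$ for $j=i$. Hence $p(B)$ is hyperbolic. The largest eigenvalue is $\lambda_i/\lambda_l-1>0$. It is simple, with right eigenvector $f(B)=(0,\dots,0,e_i)$.

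The vector $f(B)$ is also a left eigenvector. Indeed,

$$e_i^TX_B(z)_i=(\Pi_i^Te_i)^TB\,\Pi_i^Tx_i-e_i^Tv_i.$$

To first order, varying $v_1,\dots,v_{i-1}$ changes $\Pi_i^Te_i$ and $\Pi_i^Te_l$ only by vectors in $\mathrm{span}\{e_1,\dots,e_{i-1}\}$. These vectors are orthogonal to $Be_l$ and $Be_i$.

Suppose that the probability is positive, and take $N$ from Theorem 3.1. Let $V(z)$ be a quadratic Lyapunov function for the stable part of $J_A$, evaluated at $z^s$. On $W$ near $p$, we have $V\asymp\|z-p\|^2$ and

$$X_BV\le-c\|z-p\|^2+C\|B-A\|\,\|z-p\|.$$

So, for a small fixed $\delta$, the compact set $N_0=N\cap\{V\le\delta\}$ is forward invariant under $X_B$ for all $B\in\mathcal A$ near $A$. By hyperbolicity, an orbit of $X_B$ that stays in a small fixed neighborhood of $p$ tends to $p(B)$. Thus $p(B)\in N_0$, and $V(p(B))<\delta$.

Let $a$ be as in Lemma 5.1, and let $\zeta=X_{aa^T}(p(B))$. The solution of $\dot z=X_{aa^T}(z)$ from $p(B)$ begins as a curve in $N_0$ with tangent $\zeta$. Its images under the flow of $X_B$ remain in $W$. Hence $e^{tJ_B}\zeta$ is tangent to $W$ at $p(B)$ for all $t\ge0$.

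For $B$ as in Lemma 5.1,

$$f(B)^T\zeta=\pm\big(a^Te_i(B)\big)\big(a^Te_l(B)\big)\ne0.$$

The direction of $e^{tJ_B}\zeta$ therefore tends to $\pm f(B)$, so $f(B)$ is tangent to $W$ at $p(B)$. Letting $B\to A$, we find that the unstable eigenvector $f(A)$ is tangent to the stable manifold at $p$. This is a contradiction. ◁

### 5.2 Tools for the event $v_i(n)\to0$

From now on, assume (a) or (b), and that $v_j(n)\to\pm\lambda_je_j$ with probability 1 for $j<i$. Drop the index $i$ from $w,r,x,s,\Pi,Q$, and put

$$\mathcal E=\{r(n)/n\to0\},\qquad g_n=\Pi^T(n)x(n),\qquad \eta_n=1/r(n-1).$$

Note that $g_n\perp x_1(n)$. Constants may depend on the law and on the start. Under either (a) or (b), the full rank of $A$ implies

$$P\{Quu^Tg\ne0\}>0\quad\text{for every nonzero }g\perp e_1.\tag{9}$$

By the Marcinkiewicz–Zygmund law, $\varepsilon_n$ decays polynomially. The limit $p$ of $z=(v_1,\dots,v_{i-1})$ is a sink, by the eigenvalues found above. In an adapted norm, Lemma 3.1 gives

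$$|z(m)-p|\le\vartheta\,|z(\lceil m/2\rceil)-p|+C\varepsilon_{\lceil m/2\rceil}$$

for large $m$, with $\vartheta<1$. Hence there is a nonrandom $\theta\in(0,1/3)$ such that, with probability 1, for large $t$ and all $j<i$,

$$\|x_j(t)\mp e_j\|\le t^{-3\theta},\qquad\|\Pi(t)-Q\|\le t^{-3\theta},\qquad r_j(t)\ge\lambda_dt/2.\tag{10}$$

**Eventual properties.** Call a property of the state at time $t$ *eventual* if, almost surely on $\mathcal E$, it holds for all large $t$. Let $\mathcal T_n$ be the event that $\mathcal E$ occurs and that a given finite list of eventual properties holds for all $t\ge n$. In each argument below, the list consists of the established properties that the argument uses.

Let $\mathcal F_n$ be generated by the first $n$ samples. The events $\mathcal T_n$ increase, so Lévy's zero–one law gives $P\{\mathcal T_n\mid\mathcal F_n\}\to1$ on $\mathcal E$. A further property is therefore eventual if, for large $n$, its failure at time $n$ keeps $P\{\mathcal T_n\mid\mathcal F_n\}$ below a constant less than 1.

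**The delayed copy.** Define a second chain by $w_j'(n)=w_j(n-1)$ for $j\le i$, and drive it by the same samples $u(t)$, $t>n$. Given $\mathcal F_{n-1}$, it has the law of the original chain delayed by one step. Let $\mathcal T'_{n-1}$ be the corresponding event. To bound $P\{\mathcal T_{n-1}\mid\mathcal F_{n-1}\}$ away from 1, it suffices to do so for $\mathcal T_{n-1}\cap\mathcal T'_{n-1}$.

**Good futures.** For predictable unit vectors $a_t$, let $\chi_t$ be the indicator of $\{\|u(t)\|^2\le M,\ |a_t^Tu(t)|\ge c_0\}$. By full rank and compactness, we can fix $c_0>0$ and $M$ so that $P\{\chi_t=1\mid\mathcal F_{t-1}\}\ge2c_0$. Call the future after $n$ *good* if

$$\sum_{m=n+1}^t\|u(m)\|^2\le M(t-n),\qquad\sum_{m=n+1}^t\chi_m\ge c_0(t-n)\qquad\text{for all }t>n.\tag{11}$$

By comparison with a Bernoulli random walk, the second condition has conditional probability bounded below. By the strong law, enlarging $M$ makes the first condition as likely as we wish. Thus a good future has conditional probability at least a fixed positive constant.

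By Abel summation, Eq. (11) remains true with any nonnegative nonincreasing weights, if $t-n$ is replaced by the sum of the weights. The $\eta_t$ are such weights. Put $\tau_t=\sum_{m=n+1}^t\eta_m$. On a good future $\tau_t\to\infty$, because $r(t)\le r(n)+M(t-n)$.

**Lemma 5.3** *There are $c,\beta>0$ such that the following holds for large $n$. Let $y_t$, $t\ge n$, be adapted, with $y_n\ne0$ and $\|(I-Q)y_n\|\le\|y_n\|/4$. Let $a_t$ be the direction of $Qy_{t-1}$ (arbitrary if this vector is zero). Let $T$ be the first time with $c\tau_T\ge3\log n$. Suppose that the future is good and that, for $n<t\le T$,*

$$\big\|y_t-\big(I+\eta_tQu(t)u^T(t)Q\big)y_{t-1}\big\|\le\eta_t\|u(t)\|^2\Big(n^{-\theta}\max_{n\le m<t}\|y_m\|+\beta\|y_n\|e^{c\tau_t}\Big).\tag{12}$$

*Then $\|y_T\|\ge\frac12n^3e^{c\tau_T}\|y_n\|$.*

Proof. Let $\bar\eta=1/r(n_0)$. Choose $c$ so that $1+c_0^2\eta\ge e^{4c\eta/c_0}$ for $0\le\eta\le\bar\eta$. We show by induction on $t\le T$ that

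$$\|y_t\|\ge\tfrac12e^{2c\tau_t}\|y_n\|,\qquad\|y_t\|\ge\tfrac12\max_{n\le m\le t}\|y_m\|,\qquad\|(I-Q)y_t\|\le\tfrac12\|y_t\|.$$

Assume this before time $t$. Let $\kappa_m$ be the left side of Eq. (12) at time $m$, divided by $\|y_{m-1}\|$. By Eq. (11) and $\sum_m\eta_me^{-c\tau_m}\le1/c$,

$$\sum_{m=n+1}^t\kappa_m\le2M\big(n^{-\theta}\tau_T+\beta e^{2c\bar\eta}/c\big)\le0.1$$

for small $\beta$ and large $n$. Also, for $m\le t$,

$$\big\|\big(I+\eta_mQu(m)u^T(m)Q\big)y_{m-1}\big\|^2\ge\|y_{m-1}\|^2+2\eta_m\big(u^T(m)Qy_{m-1}\big)^2\ge(1+c_0^2\eta_m\chi_m)\|y_{m-1}\|^2.$$

Hence $\|y_m\|\ge(1-\kappa_m)e^{2c\eta_m\chi_m/c_0}\|y_{m-1}\|$. Multiplying these bounds gives the first two claims, with $0.9$ in place of $\frac12$. The third follows from

$$\|(I-Q)y_t\|\le\tfrac14\|y_n\|+\sum_{m=n+1}^t\kappa_m\|y_{m-1}\|\le\tfrac{0.35}{0.9}\|y_t\|.$$

The first claim at $t=T$ proves the lemma. ◁

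### 5.3 If $v_i(n)\to0$, then $nv_i(n)$ converges

**Lemma 5.4** *Almost surely on $\mathcal E$, we have $g_n=O(1/n)$, and $w(n)$ tends to a nonzero vector in $\mathrm{span}\{e_1,\dots,e_{i-1}\}$.*

Proof. *Step 1: $Qx(n)\to0$.* Fix $\alpha\in(0,1)$, and suppose that $\|(I-Q)x(n)\|\le\alpha$. Let $a_t$ be the direction of $Qx(t-1)$, and assume $\mathcal T_n$ and a good future.

As long as $\|(I-Q)x(t-1)\|\le\alpha$, Eq. (10) gives $s(t)^2\ge c_1\chi_t$, with $c_1>0$ depending on $\alpha$. Hence

$$r(t)-r(n)\ge c_0c_1(t-n),\qquad\|(I-Q)(w(t)-w(n))\|\le Mn^{-3\theta}(t-n).$$

For large $n$, these bounds give $\|(I-Q)x(t)\|\le\alpha$ again. Then $r(t)$ grows linearly forever, contrary to $\mathcal E$. Thus $\|(I-Q)x(n)\|>\alpha$ is eventual.

In particular, $\|Qx(t)\|\le c/(4M)$ is eventual. We also have $r(t)\le r(t-1)+\|u(t)\|^2\|\Pi^T(t)x(t-1)\|$. So $\mathcal T_n$ and a good future imply

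$$r(t)\le r(n)e^{c\tau_t/2}.\tag{13}$$

*Step 2: $\|Qx(n)\|\le n^{-2\theta}$ is eventual.* Suppose that this fails at time $n$, and let $y_t=Qw(t)$. Assume $\mathcal T_n$ and a good future. The left side of Eq. (12) is at most

$$2n^{-3\theta}\|u(t)\|^2\le2n^{-\theta}\eta_t\|u(t)\|^2\|y_n\|e^{c\tau_t},$$

by Eqs. (10) and (13). Lemma 5.3 then gives $\|y_T\|>r(T)$, which is impossible.

*Step 3: $\|g_n\|\le Kr(n)/n$ is eventual for a large constant $K$.* Suppose that this fails at time $n-1$. Take the delayed copy, assume $\mathcal T_{n-1}\cap\mathcal T'_{n-1}$, and let $y_t=w(t)-w'(t)$. In this step, the other constants do not depend on $K$.

By Eq. (9) and compactness, with conditional probability bounded below,

$$\|u(n)\|\le C,\qquad\|Qu(n)u^T(n)g_{n-1}\|\ge c_2\|g_{n-1}\|.$$

In that case $y_n=\Pi(n)u(n)\big(u^T(n)g_{n-1}+O(1/n)\big)$. For large $K$ and $n$, this gives

$$\|y_n\|\ge c_3Kr(n)/n,\qquad\|(I-Q)y_n\|\le\|y_n\|/4.\tag{14}$$

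Assume also a good future, and let $\Delta_t=\sum_{j<i}\|w_j(t)-w_j'(t)\|$, so that $\Delta_n\le C$. By Eq. (10), $\|x_j(t)-x_j'(t)\|\le C\|w_j(t)-w_j'(t)\|/t$. Apply Eq. (3) for $j=1,\dots,i-1$ in turn, using $\|u(t)\|^2/t\le M$. This gives

$$\Delta_t\le\big(1+C\|u(t)\|^2/t\big)\Delta_{t-1}.$$

For every $\delta>0$, the bound $r(t)\le\delta t$ is eventual, and it implies $1/t\le\delta\eta_t$. With $\delta$ small, we obtain $\Delta_t\le Ce^{c\tau_t/2}$, and so

$$\|\Pi(t)-\Pi'(t)\|\le Ce^{c\tau_t/2}/n.\tag{15}$$

Now subtract the updates of $w$ and $w'$. Use the identity $x-x'=\big(y+(r'-r)x'\big)/r$, the bound $|r'-r|\le\|y\|$, and Step 2 for the copy. They bound the left side of Eq. (12) by

$$Cn^{-2\theta}\eta_t\|u(t)\|^2\|y_{t-1}\|+2\|u(t)\|^2\|\Pi(t)-\Pi'(t)\|.$$

By Eqs. (13)–(15), the second term is at most $(C/K)\eta_t\|u(t)\|^2\|y_n\|e^{c\tau_t}$. So Lemma 5.3 applies when $K$ is large. On the other hand, $T-n\le r(T)\tau_T$, and therefore

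$$\|y_T\|\le\|y_n\|+2M(T-n)\le\|y_n\|+Cr(n)e^{c\tau_T}\le Cne^{c\tau_T}\|y_n\|.$$

This contradicts Lemma 5.3 for large $n$.

*Step 4: convergence.* By Eq. (3), $u_i^T(n)w(n)=s(n)\big(r(n-1)+\|u_i(n)\|^2\big)$ and $r(n)\le r(n-1)+\|u_i(n)\|^2$. Also $r(n-1)\ge x^T(n)w(n-1)=r(n)-s(n)u^T(n)g_n$. These relations give

$$|s(n)|\le|u^T(n)g_n|,\qquad r(n)-r(n-1)\le\big(u^T(n)g_n\big)^2.\tag{16}$$

By Step 3, $r(n)-r(n-1)\le K^2\|u(n)\|^2r(n)^2/n^2=o(r(n))$ on $\mathcal E$. For large $n$, therefore,

$$\frac1{r(n-1)}-\frac1{r(n)}\le\frac{2K^2\|u(n)\|^2}{n^2}.$$

Summing gives $1/r(n)-1/r(\infty)=O(1/n)$. Since $n/r(n)\to\infty$ on $\mathcal E$, this forces $r(\infty)<\infty$. Thus $g_n=O(1/n)$.

By Eqs. (10) and (16), the increments of $(I-Q)w(n)$ are $O(n^{-1-3\theta}\|u(n)\|^2)$, which is summable. Finally, $Qw(n)\to0$ by Step 1. ◁

### 5.4 $v_i(n)\not\to0$

On $\mathcal E$, write $r_*$ and $x_*$ for the limits of $r(n)$ and $x(n)$. Put $\gamma=A^{-1}x_*$, and let $l<i$ be the first index with $e_l^T\gamma\ne0$. Let $G$ be any limit point of the bounded sequence $ng_n$. Then $G\perp e_1$. From Eq. (3),

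$$g_t=\frac{r(t-1)}{r(t)}\Big(I+\eta_t\Pi^T(t)\Pi(t)u(t)u^T(t)\Big)\Big(g_{t-1}+[\Pi(t)-\Pi(t-1)]^Tx(t-1)\Big).\tag{17}$$

**Lemma 5.5** *Almost surely on $\mathcal E$, every $u\in S$ satisfies*

$$(e_l^Tu)(\gamma^Tu)=(e_l^T\gamma)(e_l^Tu)^2,\tag{18}$$

$$G^Tu=(r_*+\|Qu\|^2)\,\gamma^Tu\quad\text{if }Qu\ne0.\tag{19}$$

Proof. Apply the conditional Borel–Cantelli lemma to a countable base of open sets. It shows that, for all $G$, $u\in S$ and $m$, there is a subsequence along which $ng_n\to G$ and $u(n+1),\dots,u(n+m)\to u$.

Choose signs so that $x_j(t)\to e_j$ for $j<i$. Along times with $u(t)\to u$,

$$t\big(x_j(t)-x_j(t-1)\big)\to\lambda_j^{-1}(e_j^Tu)Q_{j+1}u.$$

Differentiating the product $\Pi^T$ then gives $t[\Pi(t)-\Pi(t-1)]^Tx(t-1)\to-h$, where

$$h=\sum_{j<i}(e_j^T\gamma)(e_j^Tu)Q_{j+1}u.$$

By Eq. (17), all iterates of $G$ under the map $G\mapsto(I+Quu^T/r_*)(G-h)$ are limit points of $ng_n$. They are therefore bounded.

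Each iteration shifts $(I-Q)G$ by $-(I-Q)h$, so $(I-Q)h=0$. That is,

$$(e_m^Tu)\sum_{j<m}(e_j^T\gamma)(e_j^Tu)=0\quad\text{for }m<i.$$

If $e_l^Tu\ne0$, this gives $e_m^Tu=0$ successively for $l<m<i$. Eq. (18) follows.

We now have $h=(\gamma^Tu)Qu$. The number $\xi=G^Tu$ is thus mapped to

$$\big(1+\|Qu\|^2/r_*\big)\big(\xi-\|Qu\|^2\gamma^Tu\big).$$

If $Qu\ne0$, this affine map is expanding. Its only bounded orbit is its fixed point, which is given by Eq. (19). ◁

**Lemma 5.6** *Under (b), $e_l^TG=0$ almost surely on $\mathcal E$.*

Proof. We may replace $\mathcal E$ by $\mathcal E\cap\{r_*\le\bar r\}$ for an arbitrary constant $\bar r$. Then $r(t)\le\bar r$ and $\|g_t\|\le K\bar r/t$ are eventual.

*Step 1: an exact decomposition.* Let $\Xi_n$ be the projector onto the orthogonal complement of $x_1(n),\dots,x_{i-1}(n)$. For large $n$, write

$$w(n)=b_n+\sum_{j<i}\alpha_j(n)x_j(n),\qquad b_n=\Xi_nw(n)=r(n)\Xi_ng_n=O(1/n).$$

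Eqs. (2) and (3) give, for $j<i$,

$$x_j(n-1)=\big(x_j^T(n)x_j(n-1)\big)x_j(n)-\frac{s_j(n)}{r_j(n-1)}u_{j+1}(n),$$

$$u_{j+1}(n)=u_i(n)+\sum_{j<h<i}\big(x_h^T(n)u_h(n)\big)x_h(n).$$

Put $\omega_j=\alpha_j(n-1)s_j(n)/r_j(n-1)$ and $\sigma_n=s(n)-\sum_{j<i}\omega_j$. Substitution yields

$$w(n)=b_{n-1}+\sigma_nu_i(n)+\sum_{h<i}\Big[\alpha_h(n-1)x_h^T(n)x_h(n-1)-x_h^T(n)u_h(n)\sum_{j<h}\omega_j\Big]x_h(n).\tag{20}$$

*Step 2: $|\sigma_n|\le n^{-2+\theta+o(1)}$.* Expanding $\Pi(n)-\Pi(n-1)$ to first order gives

$$\sigma_n=\psi_n(u(n))+O\big((1+\|u(n)\|)^5n^{-2}\big).$$

Here $\psi_n$ is an $\mathcal F_{n-1}$-measurable polynomial of degree at most 3, with $\psi_n(0)=0$. On the restrictions of such polynomials to $S$, use the norm $\|\psi\|=\sup_S|\psi(u)|/(1+\|u\|^3)$. Since all moments are finite, $\|u(n)\|\le n^{o(1)}$. It therefore suffices to show that $\|\psi_n\|\le n^{-2+\theta}$ is eventual.

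Suppose that it fails. Take the delayed copy, assume $\mathcal T_{n-1}\cap\mathcal T'_{n-1}$, and let $y_t=g_t-g_t'$. By (b) and compactness, with conditional probability bounded below,

$$\|u(n)\|\le C,\qquad\|Qu(n)\|\ge c_4,\qquad|\psi_n(u(n))|\ge c_4\|\psi_n\|.$$

Applying $\Xi_n$ to Eq. (20) gives $b_n-b_{n-1}=\sigma_n\Xi_nu(n)+O(n^{-2})$. The same difference equals $r(n)\Xi_ny_n+O(n^{-2})$. Hence $\|y_n\|\ge c_5n^{-2+\theta}$.

Consider the next $O(\log n)$ steps, and suppose that the sum of $\|u(t)\|^2$ over them is $O(\log n)$. In both chains, each $w_j$ with $j<i$ moves by $O(\log n)$. By Eq. (16), $w$ moves by $O(n^{-1}\log n)$, and $r(t-1)/r(t)=1+O(\|u(t)\|^2n^{-2})$.

So the values of $\Pi(t)$, $\eta_t$ and $x(t)$ in the two chains differ by $O(n^{-1}\log n)$. The values of $\Pi(t)-\Pi(t-1)$ differ by $O(\|u(t)\|^2n^{-2}\log n)$. Subtracting the two instances of Eq. (17) gives

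$$y_t=\big(I+\eta_tQu(t)u^T(t)\big)y_{t-1}+\|u(t)\|^2\,O\big(n^{-3\theta}\|y_{t-1}\|+n^{-2}\log^2n\big).\tag{21}$$

By (b), for every $y\ne0$ there is $u\in S$ with $Qu\ne0$ and $u^Ty\ne0$. Repeated multiplication by matrices $I+\eta Quu^T$, $\eta\ge1/\bar r$, leaves $(I-Q)y$ fixed and sends $\|Qy\|$ to infinity. By compactness, there is a fixed $m$ such that, with conditional probability bounded below, the next $m$ samples are bounded and lead at time $n'=n+m$ to

$$\|Qy_{n'}\|\ge\|y_n\|,\qquad\|(I-Q)y_{n'}\|\le\tfrac\beta4\|Qy_{n'}\|.$$

Assume a good future after $n'$. Since $\eta_t\ge1/\bar r$, the time $T$ of Lemma 5.3 is $n+O(\log n)$, so Eq. (21) holds up to $T$. Summing its $(I-Q)$-part gives

$$\|(I-Q)y_t\|\le\tfrac\beta2\|Qy_{n'}\|+n^{-2\theta}\max_{n'\le t'\le t}\|Qy_{t'}\|.$$

Its $Q$-part then shows that $Qy_t$ satisfies Eq. (12) from time $n'$ on. Lemma 5.3 gives $\|y_T\|\ge\frac12c_5n^{1+\theta}$, whereas $\|y_T\|\le2$. This contradiction proves the claim.

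*Step 3: conclusion.* Compare the coefficients of $x_h(n)$ in Eq. (20). We have $1-x_h^T(n)x_h(n-1)\le n^{-2+o(1)}$ and $\|(I-\Xi_n)b_{n-1}\|\le n^{-2+o(1)}$. With Step 2, this gives

$$|\alpha_h(n)-\alpha_h(n-1)|\le n^{-2+\theta+o(1)}+n^{-1+o(1)}\sum_{j<h}|\alpha_j(n-1)|.$$

For $h<l$, we have $\alpha_h(n)\to0$. Summing tails, by induction on $h$, gives $|\alpha_h(n)|\le n^{-1+\theta+o(1)}$ for $h<l$.

Expanding the product $\Pi^T$ gives $\Pi^Tx_j=-\sum_{j<h<i}(x_h^Tx_j)\Pi_h^Tx_h$. Thus, with all quantities taken at time $n$,

$$r(n)g_n=b_n-\sum_{h<i}\Big(\sum_{j<h}\alpha_j\,x_h^Tx_j\Big)\Pi_h^Tx_h.$$

Since $x_h^Tx_j=O(n^{-3\theta})$, the terms with $h\le l$ are $o(1/n)$. The remaining terms, together with $b_n$, lie in a subspace that converges to $\mathrm{span}\{e_{l+1},\dots,e_d\}$. As $ng_n$ is bounded, $e_l^TG=0$. ◁

We can now exclude $\mathcal E$.

Case 1: $i=2$. Here $G=QG$, so Eq. (19) gives

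$$(G^Tu)(\gamma^Tu)=\frac{(G^Tu)^2}{r_*+\|Qu\|^2}\quad\text{for all }u\in S.$$

Averaged over $u$, the left side is $G^TA\gamma=G^Tx_*=0$. Hence $G=0$. By Eq. (19), $e_1^Tu=0$ whenever $Qu\ne0$. So the line through $e_1$ splits the data, contrary to irreducibility.

Case 2: $i\ge3$. By (b), Eq. (19) holds for almost every $u$. Multiply it by $e_l^Tu$, use Eq. (18), and average over $u$:

$$\lambda_le_l^TG=(e_l^T\gamma)\,E\big\{(r_*+\|Qu\|^2)(e_l^Tu)^2\big\}\ne0.$$

This contradicts Lemma 5.6.

In both cases $P\{\mathcal E\}=0$.

### 5.5 Summary

Suppose that the data are irreducible. Then $L_1=\mathbb R^d$, and Theorem 2.1 starts the induction. At stage $i$, Lemma 3.2 lists the possible limits. Lemma 5.2 removes the wrong eigenvectors, and Section 5.4 removes zero. Hence $v_i(n)\to\pm\lambda_ie_i$ with probability 1.

Conversely, suppose that a nonzero proper subspace $L$ splits the data. Both $L$ and $L^\perp$ are invariant under $A$, so one of them contains $e_1$. Then $L_1\ne\mathbb R^d$, and Theorem 2.1 provides a start that fails with probability 1. This proves Theorem 2.2.

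Note: Suppose that no nonzero polynomial of degree at most 4 vanishes on $S$, as is the case when $u$ has a density. Then the data are irreducible, Eq. (9) holds, and Eq. (19), multiplied by $e_d^Tu$, is already a contradiction. For such data, one moment of order $q>2$ gives convergence of all $d$ components from every start.

## 6 Conclusions

The first CCIPCA estimate converges to $\pm\lambda_1e_1$ with probability 1 exactly when its initial value is not orthogonal to $L_1$. Under (a) or (b), all $k$ estimates converge from every start exactly when the data are irreducible.

We have not shown that (a) and (b) can be dropped. Without them, Lemmas 3.2 and 5.2 still apply to all irreducible data with finite second moments. They show that, with probability 1, either every estimate converges correctly or the first one that does not tends to zero.
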